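# Dense Hopfield networks with many planted patterns in the teacher-student setting

Claude

*Autonomous unpublished manuscript*

## Abstract

Dense Hopfield networks with $p$-body interactions can store of order $N^{p-1}$ patterns on $N$ neurons. However, the amount of data that they need in order to learn patterns has been computed only with the replica method, and only for a teacher with a single pattern. We solve the teacher-student problem on the Nishimori line, above the critical temperature of the teacher, for every $p\ge3$ and any number $K=o(N^{p-1})$ of planted patterns. We prove that the free entropy per pattern is given by the single-pattern replica-symmetric formula, and that the student learns the patterns one-to-one with the overlap that this formula predicts. The critical amount of data therefore does not depend on $K$. We also prove that it coincides with the paramagnetic to spin-glass transition of the network with random memories. The exponent $p-1$ cannot be improved.

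## 1 Introduction

A Hopfield network stores binary patterns in the couplings of a spin system [1]. With $p$-body Hebbian couplings, its capacity is of order $N^{p-1}$ [2], and such dense networks are now also used as trainable models [3]. The amount of data needed for training can be studied in the teacher-student setting [4,5]. There, a teacher network generates examples, and a student network has to infer the teacher's patterns from them.

Thériault and Tantari [6] analysed this problem for $p\ge3$ and a teacher with one pattern. They computed the free entropy with the replica method and found a retrieval transition when the number of examples is of order $N^{p-1}$. They argued that, on the Nishimori line, this transition coincides with the spin-glass transition of the network with random memories. They also asked whether the performance of the student stays the same when the teacher has a finite number of patterns. For restricted Boltzmann machines, this independence is supported by replica calculations [4,7,8].

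The closest rigorous results concern other models. Bovier and Niederhauser [9] bounded the critical temperature of the network with random memories for even $p$. For a rank-one tensor observed in Gaussian noise, the mutual information is known [10,11], and the detection threshold is the critical point of the Gaussian $p$-spin glass [12]. This detection threshold has been extended to $o(N^{(p-2)/4})$ spikes [13]. The rank-one formula has been extended to matrices of rank $o(\sqrt{\log N})$ [14] and to even-order tensors of fixed rank [15].

A teacher with many patterns is not covered by the theory of spiked tensors, at any rank. Its output is a set of Gibbs samples, and the entries of their Hebbian tensor are dependent. Each example is itself a spike of that tensor, with an energy of the same order as the signal. The likelihood contains the teacher's partition function, which couples all the patterns. Finally, when $K\gg N^{p-2}$, the relative entropy of the teacher with respect to the uniform measure diverges, so we cannot expand around that measure.

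In this work, we prove the Nishimori-line formula of [6] and extend it to every $K=o(N^{p-1})$, which answers the question above. In Section 2, we review the single-pattern formula and the results that we use. In Section 3, we define the model and state the main theorem. In Section 4, we deduce the retrieval transition, compare it with the spin-glass transition, and compute the error of the student as a generative model. The longer proofs are in the Appendices.

## 2 Overview of the single-pattern results

Fix $p\ge3$ and $\beta>0$. Let $\Sigma=\{-1,1\}^N$, with uniform measure $U$. We write $R(\eta,\sigma)=\eta\cdot\sigma/N$ for the overlap and $\sigma_S=\prod_{i\in S}\sigma_i$. For a pattern $\eta\in\Sigma$, set

$$h_\eta(\sigma)=\beta\frac{p!}{N^{p-1}}\sum_{|S|=p}\eta_S\sigma_S .$$

The network with patterns $\xi=(\xi^1,\dots,\xi^K)$ has Gibbs measure $G_\xi$, where

$$H_\xi=\sum_\mu h_{\xi^\mu},\qquad Z_\xi=\mathbb E_Ue^{H_\xi},\qquad G_\xi=Z_\xi^{-1}e^{H_\xi}\,U .$$

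Thus $H_\xi$ is $-\beta$ times Gardner's Hamiltonian. A network with one pattern is paramagnetic when $\beta$ is below

$$\beta_{\rm crit}=\inf_{0<m\le1}\frac{\omega(m)}{m^p},\qquad \omega(m)=\tfrac{1+m}2\log(1+m)+\tfrac{1-m}2\log(1-m).$$

We assume $\beta<\beta_{\rm crit}$ throughout. This is the regime $T>T_{\rm crit}$ of [6], where individual examples have vanishing overlap with the signal.

Suppose that the student receives $M\sim\alpha N^{p-1}/p!$ examples, and put $\lambda=\alpha\beta^2$. Let $g$ be a standard Gaussian variable and $\psi(r)=\mathbb E\log\cosh(r+\sqrt r g)-r/2$. On the Nishimori line, Eq. (4) of [6] becomes

$$f(\lambda)=\log2+\frac\lambda2+\phi(\lambda),\qquad \phi(\lambda)=\max_{q\ge0}\varphi_\lambda(q),\qquad \varphi_\lambda(q)=\psi(\lambda pq^{p-1})-\frac{p-1}2\lambda q^p. \tag{1}$$

Let $Q_\lambda$ be the set of maximizers. Since $\psi'(r)=\frac12\mathbb E\tanh(r+\sqrt rg)$, its elements lie in $[0,1]$ and solve $q=\mathbb E\tanh(r+\sqrt rg)$ with $r=\lambda pq^{p-1}$.

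In terms of $r$, the potential is

$$\psi(r)-\tfrac{p-1}{2p}(\lambda p)^{-1/(p-1)}r^{p/(p-1)},$$

which is strictly increasing in $\lambda$ for each $r>0$. Define

$$\lambda_c=\frac1p\Big(\frac{p-1}{2p}\Big)^{p-1}\inf_{r>0}\frac{r^p}{\psi(r)^{p-1}} .$$

This number is positive because $\psi(r)\le\min(r^2/4,r/2)$. It follows that $\phi(\lambda)=0$ if and only if $\lambda\le\lambda_c$. Moreover, $Q_\lambda=\{0\}$ for $\lambda<\lambda_c$, and $0\notin Q_\lambda$ for $\lambda>\lambda_c$. Since $\phi$ is convex in $\lambda^{-1/(p-1)}$, the set $Q_\lambda$ is a single point for all but countably many $\lambda$.

Besides standard concentration and entropy inequalities, we use three published results. Here $I$ denotes mutual information and KL denotes relative entropy.

- **(F1) Rank-one formula** [11, Theorem 1]. Let $\eta$ be uniform on $\Sigma$. For $|S|=p$, let $Y_S=\sqrt{\lambda p!/N^{p-1}}\,\eta_S+g_S$, with independent standard Gaussians $g_S$. Then $I(\eta;Y)/N\to\lambda/2-\phi(\lambda)$. By monotonicity, $\lambda$ may be replaced by a sequence $\lambda_N\to\lambda$ in the definition of $Y$.
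- **(F2) Talagrand's positivity principle** [16, Theorem 1]. For each $t>0$, there is a random function $\gamma$ on $\Sigma$ with the following properties. It is a mixture of centered Gaussian processes whose variances are bounded in terms of $t$ only. For every probability measure $\nu$ on $\Sigma$, two independent samples from the measure proportional to $e^\gamma\nu$ have overlap at most $-t$ with probability at most $t$, on average over $\gamma$.
- **(F3) Marton's inequality** [17]. Every probability measure $G$ on $\Sigma$ has a coupling $(\sigma,\tau)$ with $U$ such that $\mathbb E|\sigma-\tau|^2\le\sqrt{8N\,\mathrm{KL}(G\|U)}$.

## 3 Teacher-student setting

The teacher draws $K$ independent uniform patterns $\xi^*=(\xi^{*1},\dots,\xi^{*K})$. It then draws a dataset $\mathcal D=(\sigma^1,\dots,\sigma^M)$ of independent examples from $G_{\xi^*}$. On the Nishimori line, the student knows $p$, $\beta$ and $K$, and samples its own patterns $\xi$ from the posterior distribution

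$$P(\xi\mid\mathcal D)=\frac1{\mathcal Z}\prod_{a=1}^M\frac{\mathbb EZ_{\xi^*}}{Z_\xi}\,e^{H_\xi(\sigma^a)} .$$

The constant $\mathbb EZ_{\xi^*}$ only fixes the normalization of $\mathcal Z$. For $K=1$, the ratio equals one and $\mathcal Z$ is the partition function of [6]. We write $\mathrm{Ent}$ for Shannon entropy.

**Theorem 1.** *Let $p\ge3$, $0<\beta<\beta_{\rm crit}$, $\alpha>0$ and $\lambda=\alpha\beta^2$. Assume that $Mp!/N^{p-1}\to\alpha$ and that $1\le K=o(N^{p-1})$.*

*(a) The free entropy and the posterior entropy satisfy*

$$\frac{\mathbb E\log\mathcal Z}{NK}\to f(\lambda),\qquad \frac{\mathrm{Ent}(\xi^*\mid\mathcal D)}{NK}\to f(\lambda)-\lambda .$$

*Equivalently to the second limit, $I(\xi^*;\mathcal D)/(NK)\to\lambda/2-\phi(\lambda)$.*

*(b) The student learns the patterns one-to-one. More precisely, with the minimum taken over permutations $\pi$ of $\{1,\dots,K\}$,*

$$\min_\pi\frac1K\sum_{\mu=1}^K\Big[\operatorname{dist}\big(|R(\xi^\mu,\xi^{*\pi(\mu)})|,Q_\lambda\big)+\max_{\nu\ne\pi(\mu)}|R(\xi^\mu,\xi^{*\nu})|\Big]\to0$$

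*in probability. An empty maximum is zero.*

We prove two matching bounds on the entropy. For the lower bound, we reveal all the patterns but one and compare with (F1), one example at a time (Appendix B).

For the upper bound, we show that a truncated Hebbian energy of $K$ patterns is a sum of $K$ one-pattern energies (Appendix C). This is the main step. It rests on a coupling of the teacher with the uniform measure, under which the teacher's local fields change very little. We then bound the resulting one-pattern partition function (Appendix D) and conclude with the Gibbs variational inequality (Appendix E). We never need to evaluate $Z_\xi$.

## 4 Results and Discussion

### 4.1 Retrieval transition

The critical load is $\alpha_c=\lambda_c/\beta^2$, whatever the value of $K$.

**Corollary 2.** *Make the assumptions of Theorem 1. If $\alpha>\alpha_c$, the student recovers all but $o(K)$ patterns with absolute overlap at least $\min Q_\lambda-o(1)$, where $\min Q_\lambda>0$. If $\alpha<\alpha_c$, every estimator $\hat\xi(\mathcal D)\in\Sigma^K$ satisfies*

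$$\mathbb E\max_\pi\frac1K\sum_\mu R(\hat\xi^\mu,\xi^{*\pi(\mu)})^2\to0 .$$

*Proof.* The first claim follows from Theorem 1(b). For the second, let $\zeta$ be $\xi^*$ reordered by the optimal permutation, and let $\zeta'$ be $\xi$ reordered by the same rule. Given $\mathcal D$, these tuples are independent and identically distributed. The Cauchy–Schwarz inequality for matrices gives

$$\mathbb E[R(\hat\xi^\mu,\zeta^\mu)^2\mid\mathcal D]\le\frac1N\big\|\mathbb E[\zeta^\mu(\zeta^\mu)^{\top}\mid\mathcal D]\big\|_F=\mathbb E[R(\zeta^\mu,\zeta'^\mu)^2\mid\mathcal D]^{1/2}.$$

Since $Q_\lambda=\{0\}$, Theorem 1(b) shows that the right side tends to zero on average over $\mu$ and $\mathcal D$. ∎

### 4.2 Comparison with the spin-glass transition

The direct model is the network with $M$ independent uniform memories. Let $f_N^{\rm dir}$ be $N^{-1}$ times the expected logarithm of its partition function, taken as a sum over $\Sigma$. Its paramagnetic value is $\log2+\lambda/2$.

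**Proposition 3.** *Let $\beta<\beta_{\rm crit}$ and $Mp!/N^{p-1}\to\alpha$. If $\alpha\le\alpha_c$, then $f_N^{\rm dir}\to\log2+\lambda/2$. If $\alpha>\alpha_c$, then $\limsup f_N^{\rm dir}<\log2+\lambda/2$.*

The proof is in Appendix F. The direct model thus leaves its paramagnetic phase exactly where the student starts to learn. This establishes the coincidence argued in [6] for $K=1$, and extends it to every $K=o(N^{p-1})$.

### 4.3 Performance as a generative model

After seeing $M$ examples, the student generates new ones from $\hat G=\mathbb E[G_{\xi^*}\mid\mathcal D]$. We measure its error by

$$e_M=\mathbb E\,\mathrm{KL}(G_{\xi^*}\|\hat G)=I(\xi^*;\sigma^{M+1}\mid\mathcal D).$$

Without data, $\hat G=U$ by gauge symmetry.

**Corollary 4.** *Under the assumptions of Theorem 1, $e_0\sim\frac12\beta^2p!\,KN^{2-p}$. If $Q_\lambda=\{q\}$, then $e_M/e_0\to1-q^p$.*

*Proof.* The estimate of $e_0$ is proved in Appendix E. The numbers $e_M$ are the increments of $M\mapsto I(\xi^*;\mathcal D)$. They decrease because the examples are conditionally independent and identically distributed. We can therefore differentiate the limit in Theorem 1(a) wherever $\phi$ is differentiable, which gives $e_M/e_0\to1-2\phi'(\lambda)$. When the maximizer is unique, the envelope theorem gives $\phi'(\lambda)=q^p/2$. ∎

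### 4.4 Number of planted patterns

The exponent $p-1$ in Theorem 1 is optimal. The dataset contains $MN$ bits, so $I(\xi^*;\mathcal D)/(NK)\le(M/K)\log2$. On the other hand, $\lambda/2-\phi(\lambda)>0$, because $\psi(r)<r/2$ for $r>0$. The entropy formula therefore fails when $K/N^{p-1}$ tends to a sufficiently large constant.

## 5 Conclusion

We proved that the single-pattern theory of [6] is exact on the Nishimori line above $T_{\rm crit}$. We also proved that it describes each pattern of a teacher with $o(N^{p-1})$ patterns. In this range, learning all the patterns takes no more examples than learning one.

Our results are information-theoretic and do not provide an efficient algorithm. They do not cover a mismatched student, the example retrieval regime $T<T_{\rm crit}$, or the value of the free entropy when $K$ is proportional to $N^{p-1}$.

## A One-pattern estimates

In the Appendices, $N$ is large. Constants $C$ depend only on $p,\beta,\alpha$ and on their subscripts. The notation $\langle\cdot\rangle_G$ is the average under $G$, and $o_P$ refers to convergence in probability. Set

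$$\varepsilon=\beta N^{1-p/2},\qquad w=\mathbb E_Uh_\eta^2\sim p!\,\varepsilon^2,\qquad v=Kw,\qquad \alpha_N=Mp!/N^{p-1}.$$

Then $Mw/N\to\lambda$ and $v=o(N)$.

Let $x=\eta\cdot\sigma/\sqrt N$. The sums $k_j=j!N^{-j/2}\sum_{|S|=j}\eta_S\sigma_S$ satisfy

$$k_{j+1}=xk_j-j\big(1-\tfrac{j-1}N\big)k_{j-1}.$$

Hence $h_\eta(\sigma)=\varepsilon k_p(x)$, where $k_p$ is a monic polynomial of degree $p$, with the parity of $p$ and bounded coefficients. Uniformly in $\eta$ and $\sigma$, we get

$$|h_\eta(\sigma)|\le C\varepsilon(1+|x|)^p,\qquad h_\eta(\sigma)=\beta NR(\eta,\sigma)^p+O(1). \tag{2}$$

Parseval's identity gives

$$M\,\mathbb E_Uh_\eta h_{\eta'}=\alpha_N\beta\,h_{\eta'}(\eta). \tag{3}$$

Fix $\kappa>1$ with $\kappa\beta<\beta_{\rm crit}$. By (2), $\kappa|h_\eta|\le(\kappa\beta/\beta_{\rm crit})N\omega(R)+C$. The Chernoff bound $U(N\omega(R)\ge t)\le2e^{-t}$ then yields the first of the estimates

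$$\mathbb E_Ue^{\kappa|h_\eta|}\le C,\qquad \mathbb E_U|h_\eta|^l\le C_l\varepsilon^l\quad(l\ge1). \tag{4}$$

The second follows from (2). Both also hold when $\sigma$ is fixed and $\eta$ is uniform. By Hölder's inequality, $z:=\mathbb E_Ue^{h_\eta}=1+w/2+O(\varepsilon^3)$.

**Lemma 5.** *Let $G$ be a probability measure on $\Sigma$, let $\eta$ be uniform, and let $G^\eta\propto e^{h_\eta}G$. The following bounds are uniform in $G$.*

*(i) For every $j$, $\mathbb E\langle|x|^j\rangle_{G^\eta}\le C_j$. This remains true if $h_\eta$ is replaced by its average over one spin $\sigma_i$.*

*(ii) Let $Y$ be a random variable coupled with $\eta$. Given $(\eta,Y)$, draw $\sigma$ from $G^\eta$. Put $\bar h=\mathbb E[h_\eta\mid Y]$ and $D=h_\eta-\bar h$. Then, uniformly in $Y$,*

$$I(\eta;\sigma\mid Y)\le\tfrac12\mathbb E\langle D^2\rangle_G+o(w).$$

*Proof.* Let $\Omega=\{\langle h_\eta\rangle_G\ge-\sqrt\varepsilon\}$. By (4), $\mathbb P(\Omega^c)\le C_l\varepsilon^{l/2}$ for every $l$, so polynomially bounded quantities are negligible on $\Omega^c$. On $\Omega$, Jensen's inequality gives $\langle e^{h_\eta}\rangle_G\ge e^{-\sqrt\varepsilon}$.

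Part (i) now follows from $\mathbb E_U|x|^je^{h_\eta}\le C_j$. The variant follows in the same way, because (4) is preserved by averaging.

For (ii), let $\bar G\propto e^{\bar h}G$. This measure depends only on $Y$, so $I(\eta;\sigma\mid Y)\le\mathbb E\,\mathrm{KL}(G^\eta\|\bar G)$. This relative entropy is always at most $CN$. Moreover,

$$\mathrm{KL}(G^\eta\|\bar G)=\langle D\rangle_{G^\eta}+\log\langle e^{-D}\rangle_{G^\eta}\le\langle e^{-D}-1+D\rangle_{G^\eta}\le\frac{\langle D^2\max(e^{h_\eta},e^{\bar h})\rangle_G}{2\langle e^{h_\eta}\rangle_G}.$$

At each fixed $\sigma$, the conditional expectation $\bar h(\sigma)$ also satisfies (4). Using $e^y\le1+|y|e^{|y|}$ and Hölder's inequality, we bound the expected numerator by $\mathbb E\langle D^2\rangle_G+O(\varepsilon^3)$. Since $\mathbb E\langle D^2\rangle_G\le w$, the claim follows. ∎

## B Upper bound on the mutual information

We reveal the other patterns, as is usual in multi-user information theory. We then apply the Lindeberg replacement method (see [18]).

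**Proposition 6.** *We have*

$$e_0=\mathbb E\,\mathrm{KL}(G_{\xi^*}\|U)\le(\tfrac12+o(1))v,\qquad \limsup\frac{I(\xi^*;\mathcal D)}{NK}\le\frac\lambda2-\phi(\lambda).$$

*Proof.* Write $\eta=\xi^{*1}$ and $\theta=(\xi^{*2},\dots,\xi^{*K})$. The patterns are independent, so the chain rule gives

$$I(\xi^*;\mathcal D)\le K\,I(\eta;\mathcal D\mid\theta).$$

Given $\theta$, each example has law $G^\eta$ with $G=G_\theta$. Taking one example and a constant $Y$ in Lemma 5(ii) proves the first claim. In particular, $\mathbb E\,\mathrm{KL}(G_\theta\|U)=o(N)$.

Now fix $\theta$. Let $J_\eta=\beta p!N^{1-p}(\eta_S)_{|S|=p}$, so that $|J_\eta|^2=w$. We replace the examples one by one with observations $J_\eta+\mathbf g$, where the $\mathbf g$ are independent standard Gaussian vectors. At a given step, let $Y$ denote the other $M-1$ observations. The mutual information decreases by

$$I(\eta;\sigma\mid Y)-I(\eta;J_\eta+\mathbf g\mid Y). \tag{5}$$

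Given $Y$, let $V=J_\eta-\mathbb E[J_\eta\mid Y]$, and let $V'$ be an independent copy. The relative entropy of $V+\mathbf g$ with respect to $\mathbf g$ is at most $\log\mathbb E[e^{V\cdot V'}\mid Y]$. Since $V\cdot V'$ is centered and bounded by $4w$, Hoeffding's lemma bounds this by $8w^2$. Therefore

$$I(\eta;J_\eta+\mathbf g\mid Y)\ge\tfrac12\mathbb E|V|^2-8w^2=\tfrac12\mathbb E\langle D^2\rangle_U-8w^2 .$$

To compare $\mathbb E\langle D^2\rangle_G$ with $\mathbb E\langle D^2\rangle_U$, put $\ell(\sigma)=(\mathbb ED(\sigma)^2)^{1/2}\le\sqrt w$. Subtracting a conditional expectation is a contraction in $L^2$, so

$$|\ell(\sigma)-\ell(\tau)|^2\le\mathbb E_\eta(h_\eta(\sigma)-h_\eta(\tau))^2\le pw\,|\sigma-\tau|^2/N .$$

The last step uses that the fraction of sets $S$ with $\sigma_S\ne\tau_S$ is at most $p|\sigma-\tau|^2/(4N)$.

By (F3) and Lemma 5(ii), the difference (5) is at most $Cw(\mathrm{KL}(G_\theta\|U)/N)^{1/4}+o(w)$. Its average over $\theta$ is $o(w)$, uniformly over the $M$ steps. Summing the steps gives

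$$I(\eta;\mathcal D\mid\theta)\le I(\eta;\sqrt MJ_\eta+\mathbf g)+o(N),$$

and (F1) concludes the proof. ∎

## C Reduction to a one-pattern energy

### C.1 Truncation and coupling

Let $\partial_iu=\frac12(u|_{\sigma_i=1}-u|_{\sigma_i=-1})$ be the discrete derivative, and let $\nabla=(\partial_i)_i$. Fix a smooth function $0\le\chi\le1$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For $A\ge2$, set

$$F(x)=\chi(x/A)k_p(x),\qquad \hat h_\eta=\varepsilon F(x),\qquad \tilde h_\eta=\tfrac1p\,\sigma\cdot\nabla\hat h_\eta .$$

We write $\hat H_\xi$ and $\tilde H_\xi$ for the sums of these functions over a tuple $\xi$. With $t=2/\sqrt N$, define

$$F_1(x)=\frac{F(x+t)-F(x-t)}{2t},\qquad F_2(x)=\frac{F(x+t)-2F(x)+F(x-t)}{t^2}.$$

Checking the two cases $\eta_i\sigma_i=\pm1$ gives

$$\nabla\hat h_\eta(\sigma)=\frac\varepsilon{\sqrt N}\Big[F_1(x)\eta-F_2(x)\frac\sigma{\sqrt N}\Big],\qquad \tilde h_\eta=\frac\varepsilon p\,[xF_1(x)-F_2(x)]. \tag{6}$$

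The functions $F_1$, $F_2$ and $\tilde h_\eta/\varepsilon$ are bounded and Lipschitz in $x$, with constants $C_A$. Also $\mathbb E_U\tilde h_\eta=0$.

Both $\hat h_\eta$ and $\tilde h_\eta$ equal $h_\eta$ when $|x|\le A-1$. Both are bounded by $C\varepsilon(1+|x|)^p$, uniformly in $A$. Hence

$$\|\hat h_\eta-h_\eta\|_{L^2(U)}+\|\tilde h_\eta-h_\eta\|_{L^2(U)}\le C\varepsilon/A. \tag{7}$$

By permutation symmetry, the degree-$p$ Fourier component of $\hat h_\eta$ is $c\,h_\eta$ for a number $c=c(N,A)$. By (7), $|c-1|\le C/A$.

We will measure distances with

$$d(\sigma,\tau)=\min\{1,\ |\sigma-\tau|^2(N^{-1}+K^{-1})\}.$$

**Lemma 7.** *(i) There is a set $\mathcal T_A\subset\Sigma^K$, of uniform probability $1-o(1)$, such that for all $\xi\in\mathcal T_A$ and all $\sigma,\tau\in\Sigma$,*

$$|\nabla\hat H_\xi(\sigma)|^2\le C_Av,\qquad |\nabla\hat H_\xi(\sigma)-\nabla\hat H_\xi(\tau)|^2\le C_Av\,d(\sigma,\tau),$$

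$$\sum_\mu\big(\tilde h_{\xi^\mu}(\sigma)-\tilde h_{\xi^\mu}(\tau)\big)^2\le C_Av\,d(\sigma,\tau).$$

*(ii) There is a coupling $\Gamma=\Gamma_{\xi^*}$ of $\sigma\sim G_{\xi^*}$ and $\tau\sim U$ such that $\mathbb E\langle d\rangle_\Gamma\to0$.*

*Proof.* (i) Fix $\sigma,\tau$ and a unit vector $u$, and put $\rho=|\sigma-\tau|/\sqrt N$. For uniform $\eta$, the variable

$$X_\sigma=\varepsilon^{-1}\sqrt N\,u\cdot\nabla\hat h_\eta(\sigma)$$

is centered, because $\mathbb E_\eta\hat h_\eta(\sigma)$ does not depend on $\sigma$. Let $y=\eta\cdot(\sigma-\tau)/\sqrt N$. By (6),

$$|X_\sigma|\le C_A(1+|u\cdot\eta|),\qquad |X_\sigma-X_\tau|\le C_A\big[|y|(1+|u\cdot\eta|)+\rho\big].$$

Thus $X_\sigma$ has subgaussian norm at most $C_A$. The variables $X_\sigma-X_\tau$ and $y^2$ have subexponential norms at most $C_A\rho$ and $C\rho^2$.

Sum these three variables over $K$ independent patterns. By the Hoeffding and Bernstein inequalities, outside an event of probability $e^{-4N}$, the sums are at most

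$$C_A\sqrt{KN},\qquad C_A\rho(\sqrt{KN}+N),\qquad C\rho^2(K+N)$$

in absolute value. Take a union bound over the $4^N$ pairs $(\sigma,\tau)$ and a $\frac12$-net of at most $5^N$ unit vectors. This gives the three inequalities, with $|\sigma-\tau|^2(N^{-1}+K^{-1})$ in place of $d$. The first inequality and the bound $|\tilde h_\eta|\le C_A\varepsilon$ allow us to take the minimum with one.

(ii) Proposition 6 gives $\mathbb E\,\mathrm{KL}(G_{\xi^*}\|U)\le v$. If $K\le\sqrt N$, then $v\le CN^{-1/2}$, and we use a maximal coupling and Pinsker's inequality. If $K>\sqrt N$, then (F3) gives

$$\mathbb E\langle d\rangle_\Gamma\le C\sqrt{Nv}\,(N^{-1}+K^{-1})\le C\sqrt{v/N}+C\sqrt{N^{3-p}/K}\to0. \qquad∎$$

### C.2 The local fields of the teacher

Write $H^*=H_{\xi^*}$, $\hat H^*=\hat H_{\xi^*}$ and $G^*=G_{\xi^*}$. We apply $\tanh$ to vectors coordinate by coordinate.

**Lemma 8.** $\big\langle|\tanh\nabla H^*(\sigma)-\nabla H^*(\tau)|^2\big\rangle_\Gamma=o_P(v)$.

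*Proof.* Fix $A$ and a site $i$. We can write

$$\partial_iH^*=\sum_\mu\xi_i^{*\mu}b_\mu,\qquad \partial_i(H^*-\hat H^*)=\sum_\mu\xi_i^{*\mu}b'_\mu ,$$

where $b_\mu$ and $b'_\mu$ depend neither on $\sigma_i$ nor on the signs $(\xi_i^{*\nu})_\nu$. With $x_\mu=\xi^{*\mu}\cdot\sigma/\sqrt N$, they satisfy

$$|b_\mu|+A|b'_\mu|\le C\varepsilon N^{-1/2}(1+|x_\mu|)^p .$$

Let $G^-\propto\exp(H^*-\sigma_i\partial_iH^*)\,U$ be the cavity measure. It does not depend on the signs either. For functions that do not depend on $\sigma_i$, the density of $G^*$ with respect to $G^-$ is

$$\frac{\cosh\partial_iH^*}{\langle\cosh\partial_iH^*\rangle_{G^-}}\le\cosh\partial_iH^* .$$

Apply Lemma 5(i) conditionally on the patterns other than $\xi^{*\mu}$. It shows that $x_\mu$ has bounded moments under $\mathbb E\langle\cdot\rangle_{G^*}$ and $\mathbb E\langle\cdot\rangle_{G^-}$. The same is true under $\mathbb E\langle\cdot\rangle_U$. Put $B=\sum_\mu b_\mu^2$ and $B'=\sum_\mu b_\mu'^2$. Under each of these three averages,

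$$\mathbb E\langle B^2\rangle\le C(v/N)^2,\qquad \mathbb E\langle B'\rangle\le CA^{-2}v/N .$$

Averaging over the signs alone, the Cauchy–Schwarz inequality gives

$$\mathbb E_{\rm signs}\big[\cosh(\partial_iH^*)\,(\partial_iH^*-\partial_i\hat H^*)^2\big]\le\sqrt3\,e^BB'.$$

Splitting according to whether $B>1$, we obtain

$$\mathbb E\big\langle(\tanh\partial_iH^*-\tanh\partial_i\hat H^*)^2\big\rangle_{G^*}\le4\,\mathbb E\langle B^2\rangle_{G^*}+C\,\mathbb E\langle B'\rangle_{G^-}.$$

Since $|\tanh y-y|\le y^2$, we also have

$$\mathbb E\big\langle(\tanh\partial_i\hat H^*-\partial_iH^*)^2\big\rangle_U\le2\,\mathbb E\langle B'\rangle_U+6\,\mathbb E\langle B^2\rangle_U .$$

After summation over $i$, both bounds are at most $Cv(v/N+A^{-2})$.

Finally, when $\xi^*\in\mathcal T_A$, Lemma 7 gives

$$\big\langle|\tanh\nabla\hat H^*(\sigma)-\tanh\nabla\hat H^*(\tau)|^2\big\rangle_\Gamma\le C_Av\langle d\rangle_\Gamma=o_P(v).$$

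Combine the three estimates with the triangle inequality and Markov's inequality. Then let $N\to\infty$, followed by $A\to\infty$. ∎

### C.3 The effective energy

Given $\xi^*$, draw the pairs $(\sigma^a,\tau^a)$, $a\le M$, independently from $\Gamma$. The dataset has the correct law. The collection $\boldsymbol\tau=(\tau^a)_a$ is uniform and independent of $\xi^*$. Define

$$W(\eta)=\sum_a\tilde h_\eta(\tau^a),\qquad \mathcal E(\eta)=c\,\alpha_N\beta\,H^*(\eta)+W(\eta).$$

**Proposition 9.** *For fixed $A$,*

$$\max_{\xi\in\mathcal T_A}\Big|\sum_a\tilde H_\xi(\sigma^a)-\sum_\mu\mathcal E(\xi^\mu)\Big|=o_P(NK).$$

*Proof.* We first compute the mean of the sum over examples. Under $G^*$, the conditional mean of $\sigma_i$ given the other spins is $\tanh\partial_iH^*$. This identity is also the basis of Stein's method for spin systems [19]. It gives

$$p\,\langle\tilde H_\xi\rangle_{G^*}=\langle\tanh\nabla H^*\cdot\nabla\hat H_\xi\rangle_{G^*}.$$

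Since $H^*$ is homogeneous of degree $p$, we also have

$$p\,\mathbb E_UH^*\hat H_\xi=\mathbb E_U\nabla H^*\cdot\nabla\hat H_\xi .$$

The difference of the two right sides is

$$\big\langle[\tanh\nabla H^*(\sigma)-\nabla H^*(\tau)]\cdot\nabla\hat H_\xi(\sigma)\big\rangle_\Gamma+\big\langle\nabla H^*(\tau)\cdot[\nabla\hat H_\xi(\sigma)-\nabla\hat H_\xi(\tau)]\big\rangle_\Gamma .$$

Apply the Cauchy–Schwarz inequality, Lemmas 7 and 8, and the identity $\mathbb E\langle|\nabla H^*|^2\rangle_U=pv$. Both terms are $o_P(v)$, uniformly in $\xi\in\mathcal T_A$. By (3) and $Mv=O(NK)$,

$$M\langle\tilde H_\xi\rangle_{G^*}=c\,\alpha_N\beta\sum_\mu H^*(\xi^\mu)+o_P(NK), \tag{8}$$

with the same uniformity.

We now turn to the fluctuations. Given $\xi^*$, the variables $\tilde h_\eta(\sigma^a)-\tilde h_\eta(\tau^a)$ are independent and bounded by $C_A\varepsilon$. Their mean is $\langle\tilde h_\eta\rangle_{G^*}$. Let $s_\eta^2$ be their second moment. By Bernstein's inequality, with probability at least $1-2(2/e)^N$, every $\eta\in\Sigma$ satisfies

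$$\Big|\sum_a\tilde h_\eta(\sigma^a)-W(\eta)-M\langle\tilde h_\eta\rangle_{G^*}\Big|\le\sqrt{2MN}\,s_\eta+C_A\varepsilon N .$$

For $\xi\in\mathcal T_A$, Lemma 7 gives $\sum_\mu s_{\xi^\mu}\le(C_AKv\langle d\rangle_\Gamma)^{1/2}$. The sum of these errors over $\mu$ is thus at most

$$C_ANK\big(\langle d\rangle_\Gamma^{1/2}+\varepsilon\big)=o_P(NK).$$

Together with (8), this proves the claim. ∎

## D The one-pattern partition function

We bound the partition function at fixed overlaps with Guerra's interpolation [20], following the approach of El Alaoui and Krzakala [21]. We must also show that mixtures of patterns are penalized.

Fix $\delta\in(0,1)$. For $\eta\in\Sigma$, let $(q_\nu)$ be the list of the overlaps $R(\eta,\xi^{*\nu})$ whose absolute value exceeds $\delta$. Put $q=(\sum_\nu q_\nu^2)^{1/2}$ and

$$\Delta_\delta(\eta)=\phi(\lambda)-\varphi_\lambda(q)+\lambda\Big(q^p-\sum_\nu q_\nu^p\Big)\ge0 .$$

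**Proposition 10.** *For fixed $A$ and $\delta$, there is an event $\mathcal A$ of probability $1-o(1)$, determined by $(\xi^*,\boldsymbol\tau)$, on which the following hold. For every $\eta$, we have $q\le2$ and $|\mathcal E(\eta)|\le C_AN$. Moreover,*

$$\frac1N\log\sum_\eta e^{\mathcal E(\eta)+N\Delta_\delta(\eta)}\le f(\lambda)+C(\delta+A^{-1}).$$

*Proof.* **Step 1: the signal.** Fix $\eta$ and set $y_\nu=h_{\xi^{*\nu}}(\eta)\mathbf 1\{|R(\eta,\xi^{*\nu})|\le\delta\}$. These variables are independent, with exponentially small means. By (2),

$$|y_\nu|\le C\varepsilon+C\delta x_\nu^2,\qquad x_\nu=\eta\cdot\xi^{*\nu}/\sqrt N .$$

Take $s=c_0/\delta$, with a small constant $c_0>0$. Then $s|y_\nu|\le1+x_\nu^2/8$, and a Taylor expansion gives $\log\mathbb Ee^{\pm sy_\nu}\le C_\delta\varepsilon^2$. Hence

$$\mathbb P\Big(\Big|\sum_\nu y_\nu\Big|>N/s\Big)\le2e^{-N+C_\delta v}.$$

Since $v=o(N)$, we can take a union bound over $\eta$.

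With probability $1-o(1)$, all overlaps between distinct teacher patterns are at most $N^{-1/4}$ in absolute value. Any bounded number of these patterns then has a normalized Gram matrix of norm $1+o(1)$. Consequently, each list $(q_\nu)$ has at most $3/\delta^2$ entries, and $q\le1+o(1)$. By (2), uniformly in $\eta$,

$$\Big|\mathcal E(\eta)-W(\eta)-\lambda N\sum_\nu q_\nu^p\Big|\le CN(\delta+A^{-1}). \tag{9}$$

Hoeffding's inequality and a union bound give $\max_\eta|W(\eta)|\le C_AN$ with probability $1-o(1)$.

**Step 2: Gaussian noise.** For $b\in\mathbb R^N$, let $\Psi_W(b)=\log\sum_\eta e^{W(\eta)+b\cdot\eta}$. Changing one $\tau^a$ changes $\Psi_W(b)$ by at most $C_A\varepsilon$. By the bounded differences inequality,

$$\mathbb P\big(\Psi_W(b)>\mathbb E\Psi_W(b)+N^{3/4}\big)\le e^{-\sqrt N/C_A}. \tag{10}$$

Replace the $M$ summands of $W$, one at a time, by centered Gaussian processes with the same covariance. Adding a process $V$ changes the log-partition function by $\log\langle e^V\rangle$. This equals

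$$\langle V\rangle+\tfrac12\big(\langle V^2\rangle-\langle V\rangle^2\big)$$

up to an error of at most $C\langle|V|^3e^{|V|}\rangle\langle e^{|V|}\rangle$. The expectation of the error is at most $C_A\varepsilon^3$ for both kinds of process. The total cost is therefore $C_AM\varepsilon^3=o(N)$.

The resulting process is $\sqrt M\sum_Sa_S(\eta)g_S$, where the $a_S(\eta)$ are the Fourier coefficients of $\tilde h_\eta$. Let $X$ be defined in the same way from $h_\eta$. By (7) and the Gaussian maximal inequality, the expected uniform distance between the two processes is at most $CN/A$. Thus, uniformly in $b$,

$$\mathbb E\Psi_W(b)\le\mathbb E\Psi_X(b)+CN/A+o(N). \tag{11}$$

By (2) and (3), $X$ has covariance $\lambda NR^p+o(N)$.

**Step 3: interpolation.** Let $q\in[0,2]$ and $r=\lambda pq^{p-1}$. Consider the exponent

$$\sqrt u\,X(\eta)+\sqrt{(1-u)r}\sum_ig_i\eta_i+b\cdot\eta+\gamma(\eta),\qquad u\in[0,1],$$

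where $\gamma$ is an independent perturbation from (F2) with parameter $t$. The perturbation changes the expected log-partition function by at most $C_t$. By Gaussian integration by parts, the derivative of the expected log-partition function in $u$, divided by $N$, is

$$\tfrac12\big(\lambda-r-\mathbb E\langle\lambda R^p-rR\rangle\big)+o(1),$$

where $R$ is the overlap of two replicas. For $R\ge0$, we have $\lambda R^p-rR\ge-\lambda(p-1)q^p$. By (F2), negative overlaps contribute an error of at most $Ct$. Since $t$ is arbitrary, uniformly in $b$ and $q$,

$$\frac{\mathbb E\Psi_X(b)}N\le\log2+\frac1N\sum_i\Theta(b_i^2)+\frac{\lambda-r+\lambda(p-1)q^p}2+o(1), \tag{12}$$

where $\Theta(y)=\mathbb E\log\cosh(\sqrt y+\sqrt rg)$.

The function $\Theta$ is increasing, $\frac12$-Lipschitz and concave. To see this, put $T(a)=\mathbb E\tanh(a+\sqrt rg)$. Its derivative is even and log-concave, being a Gaussian smoothing of $\cosh^{-2}$. Hence $T$ is concave on $[0,\infty)$, with $T(0)=0$ and $0<T'\le1$. So $\Theta'(y)=T(\sqrt y)/(2\sqrt y)$ is nonincreasing and lies in $[0,\frac12]$.

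**Step 4: summation.** Condition on $\xi^*$. Group the configurations $\eta$ according to the indices and the values in their lists $(q_\nu)$. There are polynomially many classes. For each class, take

$$b=\frac rq\sum_\nu q_\nu\xi^{*\nu},$$

with $b=0$ if the list is empty. On that class, $b\cdot\eta=Nrq=N\lambda pq^p$. By Step 1, $|b|^2/N\le r^2+o(1)$, so Jensen's inequality gives $N^{-1}\sum_i\Theta(b_i^2)\le\Theta(r^2)+o(1)$.

Combine (10), (11) and (12). With probability $1-o(1)$, every class satisfies

$$\frac1N\log\sum_{\eta\in\text{class}}e^{W(\eta)}\le\frac{\Psi_W(b)}N-\lambda pq^p\le\log2+\frac\lambda2+\varphi_\lambda(q)-\lambda q^p+\frac CA+o(1).$$

Adding $\lambda\sum_\nu q_\nu^p+\Delta_\delta$ turns the main terms into $f(\lambda)$. We conclude by using (9) and summing over the classes. ∎

## E Proof of Theorem 1

Draw the student patterns $\xi$ from the posterior, independently of $(\xi^*,\boldsymbol\tau)$ given $\mathcal D$. Then $(\xi,\mathcal D)$ and $(\xi^*,\mathcal D)$ have the same law, which is the Nishimori identity. In particular, both tuples belong to $\mathcal T_A$ with probability $1-o(1)$.

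**Energy.** The variable $H^*(\xi^{*\mu})$ has mean $\beta N+O(1)$ and variance at most $v$. Since $\boldsymbol\tau$ is independent of $\xi^*$, the variable $W(\xi^{*\mu})$ is centered, with variance at most $C_AN$. Hence

$$\frac1{NK}\sum_\mu\mathcal E(\xi^{*\mu})=c\lambda+o_P(1).$$

By Proposition 9, the same estimate holds for $(NK)^{-1}\sum_a\tilde H_{\xi^*}(\sigma^a)$. The Nishimori identity allows us to replace $\xi^*$ by $\xi$ in this last expression. A second use of Proposition 9 gives

$$\frac1{NK}\sum_\mu\mathcal E(\xi^\mu)=c\lambda+o_P(1). \tag{13}$$

The left side is bounded on $\mathcal A$, so its expectation restricted to $\mathcal A$ is $c\lambda+o(1)$.

**Entropy.** By subadditivity, and because conditioning reduces entropy,

$$\sum_\mu\mathrm{Ent}(\xi^\mu\mid\xi^*,\boldsymbol\tau)\ge\mathrm{Ent}(\xi\mid\xi^*,\boldsymbol\tau,\mathcal D)=\mathrm{Ent}(\xi^*\mid\mathcal D).$$

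The Gibbs variational inequality states that $\mathrm{Ent}(\nu)+\langle u\rangle_\nu\le\log\sum_\eta e^{u(\eta)}$ for every probability measure $\nu$ and every function $u$. On $\mathcal A$, apply it to the law of $\xi^\mu$ given $(\xi^*,\boldsymbol\tau)$, with $u=\mathcal E+N\Delta_\delta$. Outside $\mathcal A$, bound the entropy by $N\log2$. Proposition 10 and (13) yield

$$\frac{\mathrm{Ent}(\xi^*\mid\mathcal D)}{NK}+\mathbb E\Big[\frac{\mathbf 1_{\mathcal A}}K\sum_\mu\Delta_\delta(\xi^\mu)\Big]\le f(\lambda)-\lambda+C(\delta+A^{-1})+o(1).$$

By Proposition 6, the first term is at least

$$\log2-\lambda/2+\phi(\lambda)-o(1)=f(\lambda)-\lambda-o(1).$$

Take $A=2/\delta$ and let $\delta\to0$. This proves the entropy limit in (a). It also shows that, for fixed $\delta$,

$$\limsup_{N\to\infty}\mathbb E\Big[\frac{\mathbf 1_{\mathcal A}}K\sum_\mu\Delta_\delta(\xi^\mu)\Big]\le C\delta. \tag{14}$$

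**Free entropy.** Apply the entropy limit to a dataset $\mathcal D'$ of $M'$ examples whose load is below $\alpha_c$. Then

$$M'e_0\ge I(\xi^*;\mathcal D')=(\tfrac12+o(1))M'v .$$

With Proposition 6, this gives $e_0\sim v/2$.

Let $P_{\mathcal D}$ be the law of the dataset and $L=dP_{\mathcal D}/dU^{\otimes M}$. Since $\mathbb EZ_{\xi^*}=z^K$, we have $\mathcal Z=2^{NK}z^{KM}L$. Moreover,

$$\mathbb E\log L=Me_0-I(\xi^*;\mathcal D)=NK(\phi(\lambda)+o(1)). \tag{15}$$

As $M\log z/N\to\lambda/2$, the free entropy limit follows.

**Overlaps.** Fix $t>0$. Let $a_1\ge a_2$ be the two largest numbers among $|R(\eta,\xi^{*\nu})|$, with $a_2=0$ if $K=1$. Call $\eta$ *good* if $\operatorname{dist}(a_1,Q_\lambda)\le t$ and $a_2\le t$.

If the list $(q_\nu)$ is empty, then $q=0$ and $a_1\le\delta$. Otherwise,

$$q^p-\sum_\nu q_\nu^p\ge q^2(q^{p-2}-a_1^{p-2})\ge(q-a_1)^p,\qquad a_2^2\le\max(\delta^2,\,q^2-a_1^2).$$

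Since $\varphi_\lambda$ is continuous, there is $c_t>0$ with the following property: whenever $\delta<t/2$ and $q\le2$, the inequality $\Delta_\delta(\eta)<c_t$ implies that $\eta$ is good. Letting $\delta\to0$ in (14), we find that all but $o_P(K)$ student patterns are good.

Now join $\mu$ to $\nu$ when $|R(\xi^\mu,\xi^{*\nu})|>t$. In this bipartite graph, all but $o_P(K)$ student vertices have degree at most one. The same holds for the teacher vertices, because $(\xi,\xi^*)$ is exchangeable. By the Gram matrix bound of Appendix D, applied to both tuples, all degrees are at most $3/t^2$ with probability $1-o(1)$.

Therefore all but $o_P(K)$ student vertices are good and are either isolated or endpoints of an isolated edge. Extend the isolated edges to a permutation $\pi$. Each of these vertices contributes at most $3t$ to the sum in (b), and every other vertex contributes at most $2$. Since $t$ is arbitrary, (b) follows. ∎

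## F Direct model transition

We prove Proposition 3 by a quantitative form of the quiet planting argument (see [6,12,22]).

Take $K=1$. Since $h_\eta(\sigma)=h_\sigma(\eta)$, the partition function of the direct model is $\mathcal Z=2^Nz^ML$, evaluated on uniform examples. Put

$$a_N=-\frac1N\mathbb E_{U^{\otimes M}}\log L\ge0,\qquad b_N=\frac1N\mathbb E_{P_{\mathcal D}}\log L\ge0 .$$

Then $f_N^{\rm dir}=\log2+\lambda/2-a_N+o(1)$, and $b_N\to\phi(\lambda)$ by (15).

We first show that, under both laws and for some $s_0\in(0,1)$,

$$\log\mathbb E\,e^{s(\log L-\mathbb E\log L)}\le Cs^2N\qquad(|s|\le s_0). \tag{16}$$

Under $P_{\mathcal D}$, gauge symmetry allows us to fix $\xi^*$. In both cases the examples are then independent, with a density that is bounded in $L^\kappa(U)$ by (4).

Adding the example $\sigma^a$ changes $\log\mathcal Z$ by $V=\log\langle e^{h_\eta(\sigma^a)}\rangle$. Here the bracket averages $\eta$ under the Gibbs measure built from the other examples, on which we condition. Abbreviating $h=h_\eta(\sigma^a)$, for each $l\ge1$ we have

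$$|V|\le\log\langle e^{|h|}\rangle\le2\langle|h|\rangle+\log\big(1+\langle|h|^le^{|h|}\rangle\big).$$

Use (4) and $\log^l(1+y)\le C_ly$. For uniform $\sigma^a$, we obtain $\mathbb E|V|^l\le C_l\varepsilon^l$ and $\mathbb Ee^{|V|}\le C$. Hölder's inequality then gives $\mathbb E[V^2e^{s_0|V|}]\le C\varepsilon^2$ under both laws, for small $s_0$.

Let $\mathbb E_a$ denote conditioning on the first $a$ examples. The martingale increments of $\log L$ are $d_a=\mathbb E_aV-\mathbb E_{a-1}V$. By Jensen's inequality and a Taylor expansion,

$$\mathbb E_{a-1}e^{sd_a}\le e^{-s\mathbb E_{a-1}V}\,\mathbb E_{a-1}e^{sV}\le e^{Cs^2\varepsilon^2}.$$

Since $M\varepsilon^2=O(N)$, this proves (16).

The function $\Lambda(s)=N^{-1}\log\mathbb E_{U^{\otimes M}}L^s$ is convex. It vanishes at $0$ and $1$, where its slopes are $-a_N$ and $b_N$. Hence $\Lambda\ge-\min(a_N,b_N)$ on $[0,1]$. On the other hand, for $0<s\le s_0$, (16) gives

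$$\Lambda(s)\le-sa_N+Cs^2,\qquad \Lambda(1-s)\le-sb_N+Cs^2 .$$

It follows that $a_N\le b_N/s+Cs$ and $a_N\ge sb_N-Cs^2$. Thus $a_N\to0$ if $\phi(\lambda)=0$, and $\liminf a_N>0$ if $\phi(\lambda)>0$. ∎
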